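# Many Small Failure Probabilities at Nearly the Cost of the Optimal Joint Allocation, Given a Spectral Gap for Each Limit State

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability assessment calls for the small failure probabilities of many limit states, all of which are evaluated by one run of a model. The ideal budget is that of the best common importance sampling density, but this density depends on the unknown failure regions. In this work, a Markov chain scheme is shown to approach that budget without knowing them. It is assumed that the responses are continuously distributed, that every failure probability is at least $2^{-m}$, and that one reversible proposal kernel has spectral gap at least $\gamma$ on the level sets of each response taken separately, with $m$ and $\gamma$ known. Nothing is assumed about the dependence between responses. The scheme meets all prescribed relative tolerances simultaneously with high probability. Its expected number of model evaluations exceeds the ideal budget by a factor polynomial in $m$, in $1/\gamma$, and in the logarithms of the number of limit states and of the inverse tolerances and error probability. A lower bound is also proved, on every such problem with failure probabilities at most $1/4$, for procedures that treat the input law and the kernel as black boxes. It matches the upper bound up to the same kind of factor and a rescaling of the tolerances by order $\gamma$. As the first phase of double sampling, the scheme admits any number of stratification variables that satisfy the assumptions. Two analytical examples are given.

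## 1. Introduction

Performance-based engineering requires the probabilities

$$p_h=\mu(F_h),\qquad F_h=\{x\in\mathbb S:\ Y_h(x)>y_h\},\qquad h=1,\dots,H, \tag{1}$$

where $\mu$ is the law of the uncertain inputs and $Y_h$ is a response with threshold $y_h$. Three features shape the problem: (i) the probabilities are small; (ii) the input space has high dimension; and (iii) the limit states are numerous, since there may be one for each story, member and performance objective. Each analysis reports every response, and the failure regions usually overlap. The effort should therefore depend on how different the regions are, and not on how many there are.

Subset simulation (Au and Beck 2001) addresses (i) and (ii) for one limit state. Parallel subset simulation (Hsu and Ching 2010) serves several through one principal variable, which the analyst must supply. Generalized subset simulation (Li et al. 2015) samples from unions of intermediate events. Arunachalam and Spence (2023) use subset simulation to populate the strata of an inexpensive variable. They then allocate the structural analyses by minimizing their number under an accuracy constraint for each limit state. They also identify obstacles to going further. Cross-classifying several variables produces exponentially many strata, sampling from unions neither fills the strata reliably nor yields usable variances, and a pilot study can overlook a part of the space that matters.

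The existing theory covers two separate aspects of the problem. The first is the optimal allocation when the failure regions are known. It goes back to Neyman (1934) and Bethel (1989), and Beh and Morio (2026) determine the best common importance density for several events in relative error. Demange-Chryst et al. (2023) fit a common density adaptively within a parametric family. The second aspect is the cost of Markov chain sampling. Finite-sample bounds under a spectral gap are available along one sequence of distributions (Le Fay et al. 2026), and applying them to each limit state multiplies the cost by $H$. Chak et al. (2023) optimize a biasing potential for a class of observables, with an asymptotic criterion and a Poincaré inequality for the biased law. To the author's knowledge, no finite-sample result attains the joint optimum with unknown failure regions from mixing assumptions on the individual limit states.

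In this paper, such a result is proved. The hypothesis, Assumption A below, asks for continuous response distributions, a lower bound on the probabilities, and a known spectral gap on the level sets of each response separately. Under it, all $H$ probabilities are estimated at the cost of the optimal joint allocation, multiplied by powers of the inverse gap and of logarithms (Theorem 1). For probabilities at most $1/4$, the same allocation problem with rescaled tolerances is a lower bound for all black-box procedures (Theorem 2).

There are three difficulties. The optimal density is generally not a mixture of the conditional failure distributions, so it does not automatically inherit their mixing. The intermediate level sets may overlap far less than the failure regions, so only a few responses can be followed up to their thresholds. Finally, accuracy must be certified for limit states that never receive a chain of their own.

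## 2. Background

Let $\mathbb S$ be a standard Borel space and $Q$ a $\mu$-reversible Markov kernel, so that $M(dx,dy)=\mu(dx)Q(x,dy)$ is symmetric. A **call** generates one state, either from $\mu$ or from $Q(x,\cdot)$ at a previously generated $x$, and evaluates $Y_1,\dots,Y_H$ there. Cost is the number of calls. Arithmetic on the recorded responses is not counted.

Write $\mu(g)=\int g\,d\mu$, $\mu_A=\mu(\cdot\mid A)$ and $\nabla\varphi(x,y)=\varphi(y)-\varphi(x)$. Test functions are bounded and measurable. The letter $C$ denotes absolute constants. Let $m\ge1$ be an integer and $0<\gamma\le1$.

**Assumption A$(m,\gamma)$.** For every $h$, the distribution of $Y_h$ is continuous, $p_h\ge2^{-m}$, and each set $A=\{Y_h>y\}$ with $-\infty\le y\le y_h$ satisfies

$$\gamma\operatorname{Var}_{\mu_A}(\varphi)\le\frac1{2\mu(A)}\int_{A\times A}(\nabla\varphi)^2\,dM\qquad\text{for all }\varphi. \tag{2}$$

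Eq. (2) says that the usual subset simulation chain, which proposes from $Q$ and rejects outside $A$, has spectral gap at least $\gamma$. Two consequences will be used. For $G\subset A$, and for any $\mu_A$-median $a$ of $\varphi$,

$$M\big(G\times(A\setminus G)\big)\ge\gamma\,\mu(G)\,(1-\mu_A(G)),\qquad
\int_A|\varphi-a|\,d\mu\le\frac1\gamma\int_{A\times A}|\nabla\varphi|\,dM. \tag{3}$$

The first is Eq. (2) for $\varphi=\mathbf 1_G$. The second follows by applying the first to $A\cap\{\varphi>t\}$ and integrating over $t$.

To define the ideal budget, suppose that a Poisson sample with any chosen intensity $n\mu$ could be drawn directly. The importance sampling estimator of $p_h$ would have variance $\int_{F_h}n^{-1}d\mu$. For target coefficients of variation $\boldsymbol\omega=(\omega_h)$, the optimal expected sample size is

$$\mathcal N_0(\boldsymbol\omega)=\inf_{n\ge0}\Big\{\mu(n):\ \int_{F_h}\frac{d\mu}{n}\le\omega_h^2p_h^2\ \text{ for all }h\Big\}. \tag{4}$$

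This optimizes over all allocations, with full knowledge of the regions. A procedure that only has to be accurate with high probability may neglect small pieces of $F_h$. This leads to the truncated problem

$$\mathcal N(\boldsymbol\omega)=\inf_{n\ge0}\Big\{\mu(n):\ \int_{F_h}\frac{d\mu}{n+(\omega_hp_h)^{-1}}\le\omega_h^2p_h^2\ \text{ for all }h\Big\}. \tag{5}$$

For every $\theta>0$, $\mathcal N(\theta\boldsymbol\omega)\le\mathcal N_0(\theta\boldsymbol\omega)=\theta^{-2}\mathcal N_0(\boldsymbol\omega)$.

## 3. Proposed Simulation Scheme

The inputs are $m$, $\gamma$, tolerances $\omega_h\in(0,1/2]$ and an error probability $\delta\in(0,1)$. With a small absolute constant $c\le1/2000$, fixed in Appendix A.3, put

$$\tau_h=c\gamma\omega_h,\qquad b_h=\lceil\gamma/\tau_h^2\rceil,\qquad\kappa=\lceil9m/\gamma\rceil,\qquad \ell=m+\log_2\frac{2H}{\delta\gamma\min_h\omega_h}.$$

### 3.1 Simulation of Weighted Samples

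A **design** is a pair $(n_0,w)$ consisting of a positive integer and a bounded function $w\ge0$. Let $W=n_0+w$. An excursion starts at $x\sim\mu$ and repeats the following steps.

1. Record $x$.
2. Stop with probability $n_0/W(x)$.
3. Otherwise draw $y\sim Q(x,\cdot)$, and replace $x$ by $y$ with probability $\min\{1,w(y)/w(x)\}$.

A **run** consists of $n_0$ independent excursions and gives the estimator

$$\hat\mu(g)=\sum_{\text{records }x}g(x)/W(x).$$

When needed, each record $x$ also receives an independent **probe** $x'\sim Q(x,\cdot)$, which doubles the cost. This is umbrella sampling (Torrie and Valleau 1977) with regeneration at an artificial atom (Brockwell and Kadane 2005). Following the martingale method of Kipnis and Varadhan (1986), its error is controlled by

$$\mathcal E(\varphi)=\mathcal E_{n_0,w}(\varphi)=n_0\,\mu(\varphi^2)+\frac12\int\min\{w(x),w(y)\}(\nabla\varphi)^2\,dM. \tag{6}$$

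A design is said to **dominate** a function $v\ge0$ if $\mu(v\varphi^2)\le\mathcal E(\varphi)$ for all $\varphi$. The form $\mathcal E$ is monotone and superadditive in the design. A sum of designs therefore dominates the sum of the functions that they dominate.

**Lemma 1.** *For every design and every bounded $g$:*

*(a) $\mathbb E\hat\mu(g)=\mu(g)$, and a run without probes uses $\mu(W)$ calls on average.*

*(b) For every bounded random variable $\xi$ determined by the run, there is a function $u$, independent of $g$, such that*
$$\inf\xi\le u\le\sup\xi,\qquad \mathbb E[\hat\mu(g)\xi]=\mu(gu),\qquad\mathcal E(u-\mathbb E\xi)\le2\operatorname{Var}\xi.$$

*(c) $\mathbb E|\hat\mu(g)-\mu(g)|\le2\sup\{\mu(|g|\varphi):0\le\varphi\le1,\ \mathcal E(\varphi)\le1\}$.*

*(d) If the design dominates $v$, then $\operatorname{Var}\hat\mu(g)\le2\mu(g^2/v)$, where $0/0=0$.*

Every decision below is a majority vote or a median over $K$ fresh runs, where $K$ is odd and of order $\ell$. Within a round, the same runs serve all limit states. A vote is called **wrong** if it selects an outcome that has probability at most $1/4$ in a single run. A median is wrong if it misses an interval, specified in the proofs, that a single run hits with probability at least $3/4$. By Hoeffding's inequality, each decision is wrong with conditional probability at most $e^{-K/8}$.

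### 3.2 Choice of Driving Limit States

A limit state whose response is followed through intermediate levels will be called a **driver**. Its levels are found from successive quantiles, as in subset simulation.

**Lemma 2.** *For any $h$, the calibration described in Appendix A.2 uses at most $(m+1)K$ runs. As long as no decision is wrong, each run costs at most $Cm^2/\gamma$ calls on average. If none is wrong, the calibration returns known functions $\rho_h,\psi_h$ of $Y_h$ such that*

$$\mathbf 1_{F_h}/p_h\le\psi_h\le2\rho_h,\qquad\mu(\rho_h)\le5m,$$

*and the design $(5\kappa,5\kappa\rho_h)$ dominates $\psi_h$.*

For a set $S$ of drivers, define

$$v=\sum_{s\in S}b_s\psi_s,\qquad n_0=1+5\kappa\sum_{s\in S}b_s,\qquad w^0=5\kappa\sum_{s\in S}b_s\rho_s. \tag{7}$$

Then $w^0\ge v$, and $(n_0,w^0)$ dominates $v$.

The following test decides whether the drivers already reach most of $F_h$. For a trial value $t\in\{1,2^{-1},\dots,2^{-m}\}$ of $p_h$, let $G=F_h\cap\{v\ge b_h/t\}$. A run **passes** if

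$$\frac t4\le\hat\mu(G)\le2t\qquad\text{and}\qquad\hat e:=\sum_{\text{records }x\in G}\frac{\mathbf 1\{x'\in F_h\setminus G\}}{W(x)}\le\frac{\gamma t}{100}. \tag{8}$$

The second condition says that few probes escape to the rest of $F_h$. By Eq. (3), this rules out a large unseen remainder.

Initially $S$ is empty and all limit states are unsettled. Let $R=\lceil\log_2H\rceil$. In round $r=0,\dots,R$, each unsettled limit state independently joins $S$ with probability $2^{r-R}$, and the new drivers are calibrated. The tests (8) are then put to a vote. A limit state is **settled** once some $t$ is accepted. That value and its set are stored as $t_h$ and $G_h$.

**Lemma 3.** *If no decision is wrong, every limit state is settled, and*

$$t_h/8\le p_h\le5t_h,\qquad\mu_{F_h}(G_h)\ge4/5,\qquad v\ge b_h/t_h\ \text{ on }G_h. \tag{9}$$

*Let $Z$ be the sum of $b_s$ over the drivers chosen before the first wrong decision, or over all drivers if there is none. Then $\mathbb EZ\le C\ell\,\mathcal N(\boldsymbol\tau)/\gamma$.*

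### 3.3 Sample Allocation Scheme

The drivers secure the bulk of each failure region. The remainders are treated by optimization, with $n_0$ and $w^0$ now fixed. Put $\eta_h=\tau_ht_h$ and measure the deficiency of a weight by

$$D_h(w)=\frac1{\eta_h}\int_{F_h}\frac{d\mu}{1+\eta_hw}.$$

For multipliers $\lambda_h>0$, let

$$w_\lambda(x)=\min\Big\{z\ge w^0(x):\ \sum_{h:\,x\in F_h}\frac{\lambda_h}{(1+\eta_hz)^2}\le1\Big\}. \tag{10}$$

This weight is computable from the responses at $x$ and is nondecreasing in $\lambda$. By pointwise differentiation, it minimizes $\mu(w)+\sum_h\lambda_hD_h(w)$ over $w\ge w^0$. It is a truncated form of the square-root density of Beh and Morio (2026), and it plays the role of a single stratification variable for all limit states.

The deficiency cannot be estimated reliably, because it arises mainly where the chain seldom goes. Probes are used instead. For the design $(n_0,w)$, let $B_h=F_h\cap\{w<1/\eta_h\}$ and

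$$T_h=\frac1{\eta_h}\sum_{\text{records }x\in F_h\setminus B_h}\frac{(1+\eta_hw(x))^{-1}+\mathbf 1\{x'\in B_h\}}{W(x)}. \tag{11}$$

**Lemma 4.** *Suppose that no decision in Section 3.2 was wrong and that $w\ge w^0$.*

*(a) If $\mathbb P(T_h>1600)>1/4$, then $D_h(w)>200$.*

*(b) If $\mathbb P(T_h\le1600)>1/4$, then*

$$\mu(\mathbf 1_{F_h}\varphi)\le\omega_hp_h/8\qquad\text{whenever }0\le\varphi\le1\text{ and }\mathcal E(\varphi)\le1. \tag{12}$$

Property (12) persists when $w$ is increased. Start with $\lambda_h=1/H$ and all limit states active. In each round, run the design $(n_0,w_\lambda)$ and vote on the event $T_h>1600$ for each active $h$. If the vote is affirmative, double $\lambda_h$. Otherwise retire $h$ and keep its multiplier fixed.

**Lemma 5.** *As long as no decision is wrong, every weight used satisfies*

$$\mu(w_\lambda)\le2\mu(w^0)+2\mathcal N(\boldsymbol\tau)+100.$$

*If none is wrong, all limit states are retired within $1+\lceil\log_2(H/\min_h\tau_h^2)\rceil$ rounds.*

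### 3.4 Overall Algorithm

1. *Drivers:* select and calibrate drivers as in Section 3.2. If a limit state remains unsettled, set $t_h=1$.
2. *Allocation:* update the multipliers as in Section 3.3, for at most the number of rounds in Lemma 5.
3. *Estimation:* perform $K$ fresh runs of the final design, and let $\hat p_h$ be the median of the values $\hat\mu(F_h)$.

**Theorem 1.** *Under Assumption A$(m,\gamma)$, the scheme satisfies*

$$\mathbb P\big(|\hat p_h-p_h|\le\omega_hp_h\text{ for all }h\big)\ge1-\delta,$$

*and its expected number of calls is at most*

$$C\,m^2\ell^3\gamma^{-2}\,\mathcal N(c\gamma\boldsymbol\omega)\ \le\ C'\,m^2\ell^3\gamma^{-4}\,\mathcal N_0(\boldsymbol\omega), \tag{13}$$

*where $c,C,C'$ are absolute constants. Moreover, with probability at least $1-\delta$, the final design is such that a fresh run satisfies*

$$\mathbb E|\hat\mu(g)-\mu(g)|\le\omega_hp_h/4\qquad\text{for every }h\text{ and every }|g|\le\mathbf 1_{F_h}. \tag{14}$$

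The next result shows that Eq. (5) is also a limit on what can be achieved. It allows biased estimators, arbitrary adaptation and random stopping.

**Theorem 2.** *Fix $\mathbb S$, the responses and the thresholds. Consider a procedure that accesses $(\mu,Q)$ only through calls. Suppose that $\mathbb P(|\hat p_h-p_h|\le\omega_hp_h)\ge3/4$ for each $h$ whenever A$(m+1,\gamma/2)$ holds. Then, on every problem that satisfies A$(m,\gamma)$ and $\max_hp_h\le1/4$, its expected number of calls is at least $\mathcal N(20\boldsymbol\omega)$.*

On each such problem, the scheme therefore costs at most $Cm^2\ell^3\gamma^{-2}$ times as much as any valid procedure with tolerances $c\gamma\boldsymbol\omega/20$, including one tuned to that problem. Theorem 2 does not cover methods that exploit a known form of $\mu$, such as line sampling.

### 3.5 Additional Remarks

The $Y_h$ may also be inexpensive stratification variables, with one event $F_h$ for each stratum boundary of each variable. The whole space is included by taking $y_h=-\infty$. No cross-classification is formed, and the scheme becomes Phase I of double sampling.

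Let $f(x)$ be the conditional probability, given $x$, that an expensive analysis violates some limit state. Choose an integrable allocation $n>0$. In Phase II, perform a Poisson number of analyses with mean $n(x)/W(x)$ at each record of a fresh run. Let $\tilde P$ be the sum of $1/n(x)$ over the observed failures.

**Corollary 3.** *Given the design, $\tilde P$ is unbiased for $\mu(f)$ and uses $\mu(n)$ analyses on average. If Eq. (14) holds and $f\le\sum_ha_h\mathbf 1_{F_h}$ with $a_h\ge0$, then*

$$\mathbb E|\tilde P-\mu(f)|\le\frac14\sum_ha_h\omega_hp_h+\sqrt{\mu(f/n)}.$$

*Proof.* Given the records, $\tilde P$ has mean $\hat\mu(f)$ and variance $\hat\mu(f/n)$. Apply Lemma 1(a), which extends to nonnegative $g$ by monotone convergence. For the Phase-I error, write $f=\sum_ha_hg_h$ with $0\le g_h\le\mathbf 1_{F_h}$ and use Eq. (14). ∎

The coefficients $a_h$ need not be known, so Phase I does not have to match variables to limit states. Also, $\tilde P$ is a sum of $n_0$ independent, identically distributed excursion totals. When its variance is finite, $n_0$ times their sample variance estimates it without bias.

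## 4. Case Study

### 4.1 Example 1: A Common Load with Many Local Effects

Let $x_0,\dots,x_H$ be independent standard normal variables, with density $\phi$ and tail function $\bar\Phi$. For $\beta\ge2$, let $Y_h=x_0+x_h/\beta$, $y_h=\beta$ and $\omega_h=\omega$. The common failure probability satisfies $\bar\Phi(\beta)\le p\le C\bar\Phi(\beta)$, so $m$ can be taken of order $\beta^2$. Let $Q(x,\cdot)$ be the normal law with mean $(1-\beta^{-2})^{1/2}x$ and covariance $\beta^{-2}I$.

The gap follows from a standard result (Bakry and Ledoux 1996; Andrieu et al. 2024). Let $\pi$ be a standard normal law conditioned on a convex set. Suppose that a $\pi$-reversible kernel has transition laws within total variation distance $1-\alpha$ whenever the starting points are within distance $r\le1$. Then its gap is at least $\alpha^2r^2/C$.

Here each level set is the whole space or a half-space $\{\langle a,x\rangle>b\}$ with $|a|=1$ and $b\le\beta$. A proposal stays in it with probability at least $\bar\Phi(1)>0.15$. Proposals from points within distance $1/(4\beta)$ differ by at most $0.1$ in total variation. Thus $\alpha=0.05$ is admissible, and Assumption A holds with $\gamma=1/(C\beta^2)$.

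Let $f(x_0)=\bar\Phi(\beta(\beta-x_0))$ be the conditional probability of $F_h$ given $x_0$. The allocation $n=\sqrt f\,\mu(\sqrt f)/(\omega p)^2$ is feasible in Eq. (4). Substituting $x_0=\beta-z/\beta$ gives

$$\mu(\sqrt f)\le\frac{\phi(\beta)}\beta\int_{\mathbb R}e^z\sqrt{\bar\Phi(z)}\,dz\le Cp.$$

Hence $\mathcal N_0\le C/\omega^2$ for every $H$. Without being told about $x_0$, the scheme needs at most $C\beta^{12}\ell^3/\omega^2$ calls on average.

Two natural allocations behave differently under the criterion of Eq. (4). Let $U=\bigcup_hF_h$.

- An intensity that is constant on $U$ costs at least $\mu(U)/(p\omega^2)$.
- A mixture $\sum_hN_h\mathbf 1_{F_h}/p$ costs at least as much. By convexity and symmetry, one may take $N_h=N/H$. Its variance is then $p\mu(U)/N$.

For large $H$, $\max_{h\ge1}x_h\ge\sqrt{\ln H}$ with probability at least $1/2$. If also $\sqrt{\ln H}\le\beta^2/2$, the bound $\phi(z)/\bar\Phi(z)\ge z$ gives

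$$\frac{\mu(U)}p\ge\frac{\bar\Phi(\beta-\sqrt{\ln H}/\beta)}{2p}\ge\frac1C\exp\big(\tfrac12\sqrt{\ln H}\big).$$

At the upper end of this range, both allocations have cost exponential in $\beta^2$, even with independent samples. The cost of the proposed scheme remains polynomial in $\beta$.

### 4.2 Example 2: Monotone Limit States

Suppose that every $F_h$ is an increasing event of the same $d$ independent, continuously distributed hazard variables, and that $\omega_h=\omega$. Let $u_1,\dots,u_d$ be the exceedance probabilities of their values at $x$. These are independent and uniform.

If $x\in F_h$, then $p_h\ge\prod_iu_i$. Together with $p_h\ge2^{-m}$, this gives $p_h\ge\prod_i\max\{u_i,2^{-m}\}$. The allocation $n=\omega^{-2}/\prod_i\max\{u_i,2^{-m}\}$ is therefore feasible, and

$$\mathcal N_0\le(1+m\ln2)^d/\omega^2.$$

Whenever Assumption A holds, the bound (13) depends on $H$ only through $\ell^3$.

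## 5. Conclusion

Under Assumption A, the ability to simulate each limit state separately is enough to estimate all of them at nearly the cost of the optimal joint allocation. Mixing is required only on the level sets of individual responses. Probes across the boundary of the explored region replace the unverified pilot study, and the lower bound shows that the truncated allocation problem also limits black-box procedures. The results concern orders of complexity. The constants are large, the powers of $\gamma$ and $\ell$ are not claimed to be optimal, and no numerical performance is claimed. A valid lower bound on the spectral gap must be supplied.

## Appendix A. Statistical Properties of the Scheme

### A.1 Properties of $\hat\mu$

*Proof of Lemma 1.* Let $P$ be the sub-Markov kernel between successive records. Then $P1=w/W$, which is bounded away from one. The measure $W(x)\mu(dx)P(x,dy)$ equals $\min\{w(x),w(y)\}M(dx,dy)$ plus a diagonal part, so it is symmetric. In the inner product of $L^2(W\mu)$, $\langle\varphi,(I-P)\varphi\rangle=\mathcal E(\varphi)$.

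(a) The expected counting measure of the records is the unique finite solution of $\nu=n_0\mu+\nu P$. Symmetry gives $(W\mu)P=w\mu$, so $\nu=W\mu$. Each record corresponds to one call.

(b) Let $u$ be the density of $A\mapsto\mathbb E[\hat\mu(A)\xi]$ with respect to $\mu$. By (a), it exists and has the stated bounds. Put $\varphi=u-\mathbb E\xi$ and $g_0=W(I-P)\varphi$. Set $\varphi=0$ at the terminal state. An excursion with records $X_0,\dots,X_{L-1}$ contributes to $\hat\mu(g_0)$ the amount

$$\sum_{i<L}(\varphi-P\varphi)(X_i)=\varphi(X_0)+\sum_{i<L}\big(\varphi(X_{i+1})-P\varphi(X_i)\big).$$

The last sum consists of martingale differences. By (a) and $(W\mu)P=w\mu$,

$$\operatorname{Var}\hat\mu(g_0)\le n_0\mu(\varphi^2)+\mu\big(W[P(\varphi^2)-(P\varphi)^2]\big)=\|\varphi\|^2-\|P\varphi\|^2.$$

The right side equals $2\mathcal E(\varphi)-\|(I-P)\varphi\|^2$. Consequently,

$$\mathcal E(\varphi)=\mu(g_0\varphi)=\operatorname{Cov}(\hat\mu(g_0),\xi)\le\sqrt{2\mathcal E(\varphi)\operatorname{Var}\xi}.$$

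(c) Take $\xi=\mathbf 1\{\hat\mu(g)>\mu(g)\}$. The mean absolute error is $2\operatorname{Cov}(\hat\mu(g),\xi)=2\mu(g\varphi)$. Here $|\varphi|\le1$ and $\mathcal E(|\varphi|)\le\mathcal E(\varphi)\le1/2$.

(d) For bounded $\xi$, domination and (b) give

$$\operatorname{Cov}(\hat\mu(g),\xi)^2=\mu(g\varphi)^2\le\mu(g^2/v)\,\mu(v\varphi^2)\le2\mu(g^2/v)\operatorname{Var}\xi.$$

Let $\xi$ tend to $\hat\mu(g)$ in $L^2$. ∎

### A.2 Properties of the Drivers

*Calibration and proof of Lemma 2.* Start with $A_0=\mathbb S$. At step $i\ge1$, suppose that level sets $A_0\supset\dots\supset A_{i-1}\supset F_h$ have been found with $2^j\mu(A_j)\in[3/4,5/4]$. Since $p_h\ge2^{-m}$, necessarily $i\le m+1$. Put

$$\rho=\sum_{j<i}2^{j+1}\mathbf 1_{A_j},\qquad\text{so that}\qquad\mu(\rho)\le5i/2\le5m.$$

Let $A\subset A_{i-1}$ have $\mu(A)\ge\frac34 2^{-i}$. Each set in the sequence $A_0,\dots,A_{i-1},A$ has at least a quarter of the mass of its predecessor. Centering $\varphi$ at its mean on each predecessor and using the triangle inequality gives

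$$\|\varphi\|_{L^2(\mu_A)}\le\|\varphi\|_{L^2(\mu)}+2\sum_{j<i}\operatorname{Var}_{\mu_{A_j}}(\varphi)^{1/2}.$$

Now $1/\mu(A_j)\le2^{j+1}$ and $\sum_j2^{j+1}\mathbf 1_{A_j}(x)\mathbf 1_{A_j}(y)=\min\{\rho(x),\rho(y)\}$. The Cauchy–Schwarz inequality and Eq. (2) yield

$$\mu_A(\varphi^2)\le(1+4i/\gamma)\,\mathcal E_{1,\rho}(\varphi)\le\kappa\,\mathcal E_{1,\rho}(\varphi). \tag{15}$$

Perform $K$ runs of the design $(500\kappa,500\kappa\rho)$. In each, compute $\inf\{y:\hat\mu(Y_h>y)\le2^{-i}\}$, and let $z$ be the median of these values.

Choose $y^-<y^+$ with exceedance probabilities $\frac542^{-i}$ and $\frac342^{-i}$. Both level sets qualify as $A$ in Eq. (15). By Lemma 1(d) and Chebyshev's inequality, each is estimated with relative error below $1/5$ with probability at least $0.9$. A single run thus gives a value in $[y^-,y^+]$ with probability at least $0.8$. Hence $z$ lies in this interval unless the decision is wrong.

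If $z<y_h$ and $i\le m$, put $A_i=\{Y_h>z\}$ and continue. Otherwise return $\rho_h=\rho$ and $\psi_h=2^{i+1}\mathbf 1_{F_h}$. At $i=m+1$ one has $y^->y_h$, so without wrong decisions the calibration stops with $z\ge y_h$. Then $\frac342^{-i}\le p_h\le\frac522^{-i}$, and

$$\mathbf 1_{F_h}/p_h\le\psi_h\le5\cdot\mathbf 1_{F_h}/p_h.$$

Eq. (15) with $A=F_h$ proves the domination. Finally, $\rho_h\ge2^i$ on $F_h$. ∎

*Proof of Lemma 3.* Drop the index $h$, and note that $\gamma b\ge c^{-2}$. Put $a=\mu(G)$, $g=\mathbf 1_GQ(\cdot,F\setminus G)$ and $e=\mu(g)$. On $G$ one has $W\ge v\ge b/t$. Lemma 1(d) and conditioning on the records give

$$\operatorname{Var}\hat\mu(G)\le2at/b,\qquad\operatorname{Var}\hat e\le2\mu(g^2/v)+\mu(g/W)\le3et/b.$$

*Accepted tests give Eq. (9).* By Chebyshev's inequality, a run passes with probability at most

- $16/b$ if $a<t/8$;
- $2/b$ if $a>4t$;
- $600/(\gamma b)$ if $e>\gamma t/50$.

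All three bounds are below $1/4$. An acceptance that is not wrong therefore implies $t/8\le a\le4t$ and $e\le\gamma t/50$. Eq. (3) gives $1-\mu_F(G)\le e/(\gamma a)\le8/50$, and Eq. (9) follows. It remains true as $v$ grows.

*Covered limit states are settled.* For an index set $I$, let $\bar v_I=\sum_{s\in I}b_s\mathbf 1_{F_s}/p_s$. Say that $I$ covers $h$ if

$$\mu_{F_h}(\bar v_I<b_h/p_h)\le\gamma/1000.$$

Suppose that a subset of $S$ covers $h$, and take the trial value $t\in[p,2p)$. Since $v\ge\bar v_S$, one has $\mu(F\setminus G)\le\gamma p/1000$. Thus $0.499t\le a\le t$ and $e\le\gamma t/1000$. By the inequalities of Markov and Chebyshev, the run fails with probability at most $1/10+50/b<1/4$. So $h$ is settled. Every driver covers itself, and all remaining limit states become drivers in round $R$.

*The drivers have small total weight.* For any $I$, let $I^*$ consist of those $h\in I$ that are not covered by $I\setminus\{h\}$. It is claimed that

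$$\sum_{h\in I^*}b_h\le C\,\mathcal N(\boldsymbol\tau)/\gamma. \tag{16}$$

For $h\in I^*$, let $E_h=F_h\cap\{\bar v_{I\setminus\{h\}}<b_h/p_h\}$. These sets are disjoint: at a point of $E_h\cap E_k$, each of $b_h/p_h$ and $b_k/p_k$ would be smaller than the other.

Let $n$ be feasible for $\mathcal N(\boldsymbol\tau)$, and put $z_h=\mu(E_h)/(\tau_hp_h)$. Then $z_h\ge\gamma/(1000\tau_h)\ge2$. The Cauchy–Schwarz inequality and the constraint in Eq. (5) give

$$\mu(E_h)^2\le\tau_h^2p_h^2\int_{E_h}\Big(n+\frac1{\tau_hp_h}\Big)d\mu.$$

Hence $\int_{E_h}n\,d\mu\ge z_h^2-z_h\ge z_h^2/2\ge\gamma b_h/C$. Summing over the disjoint sets proves Eq. (16).

The last step is the sampling argument of Clarkson (1995), in the form given by Gärtner and Welzl (2001). Let $U_r$ be the set of limit states unsettled before round $r$. Let $S_r\subset U_r$ be the drivers then selected, each with probability $\alpha_r=2^{r-R}$. If no decision through round $r$ is wrong, no member $h$ of $U_{r+1}$ is covered by $S_r\setminus\{h\}$. Given $U_r$, coverage of $h$ by $S_r\setminus\{h\}$ is independent of the event $h\in S_r$. The expected contribution of round $r+1$ to $Z$ is therefore at most

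$$2\alpha_r\,\mathbb E\sum_{h\in U_r}b_h\mathbf 1\{S_r\setminus\{h\}\text{ does not cover }h\}=2\,\mathbb E\sum_{h\in S_r^*}b_h\le C\,\mathcal N(\boldsymbol\tau)/\gamma.$$

Round $0$ contributes at most $\max_hb_h$ on average, which obeys the same bound by Eq. (16) for a singleton. There are $R+1\le C\ell$ rounds. ∎

### A.3 Properties of the Allocation

*Proof of Lemma 4.* Drop the index $h$. Let $F^\circ=F\setminus B$, $\sigma=(1+\eta w)^{-1}$ and

$$g=\eta^{-1}\mathbf 1_{F^\circ}\big(\sigma+Q(\cdot,B)\big).$$

Given the records, $T$ has mean $\hat\mu(g)$.

(a) Since $\sigma>1/2$ on $B$,

$$\mathbb ET=\mu(g)\le\eta^{-1}\Big(\int_{F^\circ}\sigma\,d\mu+\mu(B)\Big)\le2D(w).$$

Markov's inequality gives the claim.

(b) The constants $C$ in this part do not depend on $c$. The proof turns the event of passing the test into a cutoff function that is nearly constant on $F$.

*Step 1: the cutoff.* Given the records, $T$ is a sum of independent terms in $[0,3/2]$, so its variance is at most $\frac32\hat\mu(g)$. When $\hat\mu(g)>3200$, the conditional probability of $T\le1600$ is at most $6/3200$. Hence $\xi=\mathbf 1\{\hat\mu(g)\le3200\}$ has mean $\alpha>1/5$. Lemma 1(b) supplies a function $u$ with

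$$0\le u\le1,\qquad\mathcal E(u-\alpha)\le1/2,\qquad\mu(gu)\le3200.$$

On $F^\circ$ one has $1/w\le2\eta\sigma$. The last inequality thus implies

$$\int_{F^\circ}u\,Q(\cdot,B)\,d\mu\le C\eta,\qquad\int_{F^\circ}\frac uw\,d\mu\le C\eta^2. \tag{17}$$

*Step 2: gradients.* On $F^\circ\times F^\circ$,

$$\frac{\min\{u(x),u(y)\}^2}{\min\{w(x),w(y)\}}\le\frac{u(x)}{w(x)}+\frac{u(y)}{w(y)}.$$

For any $\chi$ with $\mathcal E(\chi)\le1$, the Cauchy–Schwarz inequality and Eq. (17) then give

$$\int_{F^\circ\times F^\circ}\min\{u(x),u(y)\}\,|\nabla\chi|\,dM\le C\eta. \tag{18}$$

Put $\zeta=u^2\mathbf 1_{F^\circ}$. On $F^\circ\times F^\circ$,

$$|\nabla\zeta|=2\min\{u(x),u(y)\}|\nabla u|+(\nabla u)^2.$$

The first term is controlled by Eq. (18) with $\chi=u-\alpha$. The second integrates to at most $\eta$, because $w\ge1/\eta$ on $F^\circ$. Pairs with exactly one point in $B$ are controlled by Eq. (17), and $\nabla\zeta=0$ on $B\times B$. Hence $\int_{F\times F}|\nabla\zeta|\,dM\le C\eta$.

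Now let $0\le\varphi\le1$ and $\mathcal E(\varphi)\le1$. Since

$$|\nabla(\zeta\varphi)|\le|\nabla\zeta|+\min\{\zeta(x),\zeta(y)\}|\nabla\varphi|,$$

Eq. (18) also gives $\int_{F\times F}|\nabla(\zeta\varphi)|\,dM\le C\eta$. Let $a$ and $a'$ be $\mu_F$-medians of $\zeta$ and $\zeta\varphi$. By Eq. (3),

$$\int_F|\zeta-a|\,d\mu+\int_F|\zeta\varphi-a'|\,d\mu\le C\eta/\gamma. \tag{19}$$

*Step 3: the medians.* On $G$ one has $w\ge v\ge b/t\ge1/\eta$, so $G\subset F^\circ$. If $\mathcal E(\chi)\le1$, domination and Eq. (9) give

$$\mu_F(\mathbf 1_G\chi^2)\le t/(bp)\le8/b.$$

Thus $|\chi|\le\sqrt{32/b}$ on a subset of $G$ whose $\mu_F$-measure is at least $4/5-1/4>1/2$. Note that $\sqrt{32/b}<1/10$. Taking $\chi=u-\alpha$ yields $a\ge1/100$. Taking $\chi=\varphi$ yields $a'\le\sqrt{32/b}$.

*Step 4: conclusion.* By Eq. (19),

$$a\int_F\varphi\,d\mu\le\int_F|\zeta-a|\,d\mu+\int_F|\zeta\varphi-a'|\,d\mu+a'p\le C\eta/\gamma+p\sqrt{32/b}.$$

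Since $\eta\le8\tau p$ and $b^{-1/2}\le\tau/\gamma$, it follows that $\int_F\varphi\,d\mu\le C_1c\,\omega p$, with $C_1$ absolute and independent of $c$. Fixing $c=\min\{1/2000,\,1/(8C_1)\}$ proves Eq. (12). ∎

*Proof of Lemma 5.* By Eq. (10), $(1+\eta_hw_\lambda)^{-1}\le\lambda_h^{-1/2}$ on $F_h$. Hence $D_h(w_\lambda)\le5/(\tau_h\sqrt{\lambda_h})$. Once $\lambda_h\ge\tau_h^{-2}$, Lemma 4(a) forces $h$ to retire. This bounds the number of rounds.

The cost is bounded by a primal–dual argument of the kind used in online covering (Buchbinder and Naor 2009). Let

$$\Psi(\lambda)=\min_{w\ge w^0}\Big\{\mu(w)+\sum_h\lambda_hD_h(w)\Big\}.$$

If $n$ is feasible for $\mathcal N(\boldsymbol\tau)$, then $D_h(n)\le25$, because $\eta_h\ge\tau_hp_h/5$. Inserting $w=w^0+n$ gives

$$\Psi(\lambda)\le\mu(w^0)+\mathcal N(\boldsymbol\tau)+25\sum_h\lambda_h. \tag{20}$$

Let $\lambda^0,\lambda^1,\dots,\lambda^J$ be the multipliers used so far. Inserting $w_{\lambda^j}$ in the definition of $\Psi(\lambda^{j-1})$ gives

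$$\Psi(\lambda^j)-\Psi(\lambda^{j-1})\ge\sum_h(\lambda_h^j-\lambda_h^{j-1})D_h(w_{\lambda^j}). \tag{21}$$

All terms on the right are nonnegative. Suppose that $\lambda_h$ has been doubled at least twice, most recently after the vote on $w_{\lambda^j}$. Then $D_h(w_{\lambda^j})>200$ by Lemma 4(a), and $\lambda_h^j-\lambda_h^{j-1}=\lambda_h^J/4$. The corresponding term in Eq. (21) is at least $50\lambda_h^J$. The other multipliers sum to at most $2$. Summing over $j$ yields

$$\Psi(\lambda^J)\ge50\Big(\sum_h\lambda_h^J-2\Big).$$

Together with Eq. (20), this gives $\mu(w_{\lambda^J})\le\Psi(\lambda^J)\le2\mu(w^0)+2\mathcal N(\boldsymbol\tau)+100$. ∎

### A.4 Properties of $\hat p_h$

*Proof of Theorem 1.* Suppose that no decision is wrong. Each limit state satisfies Eq. (12) when it retires, and hence for the final design. Lemma 1(c) gives Eq. (14). By Markov's inequality, each final run lies within $\omega_hp_h$ of $p_h$ with probability at least $3/4$. The median does so as well, unless it is wrong.

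Consider the runs begun before any wrong decision. Outside calibration there are at most $C\ell^2$ of them. Jensen's inequality in Eq. (5) shows that $\mathcal N(\boldsymbol\tau)\ge\tau_1^{-2}-\tau_1^{-1}\ge1$. By Eq. (7) and Lemmas 1, 2 and 5, each of these runs therefore has conditional expected cost at most

$$C\big(m^2Z/\gamma+\mathcal N(\boldsymbol\tau)\big).$$

At most $Z$ drivers are calibrated, each at expected cost at most $Cm^3\ell/\gamma\le Cm^2\ell^2/\gamma$. By Lemma 3, the expected cost of all these runs is at most $Cm^2\ell^3\gamma^{-2}\mathcal N(\boldsymbol\tau)$.

It remains to account for wrong decisions. Whatever their outcomes, the caps on levels and rounds give

$$\rho_h\le2^{m+2},\qquad\eta_h\ge2^{-m}\tau_h,\qquad\lambda_h\le4/\min_k\tau_k^2.$$

Thus $\sup W\le2^{C\ell}$ for every design. The number of decisions, and the number of batches of $K$ runs, are also at most $2^{C\ell}$. Take $K$ to be an odd integer close to a sufficiently large absolute multiple of $\ell$. The probability of any wrong decision is then at most $2^{C\ell}e^{-K/8}\le\delta$. The runs begun after a wrong decision contribute at most $K2^{3C\ell}e^{-K/8}\le1$ to the expected cost. This proves Eq. (13). ∎

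### A.5 The Lower Bound

*Proof of Theorem 2.* Assume that the expected cost is finite. By induction and the invariance of $\mu$ under $Q$, every generated state has a law absolutely continuous with respect to $\mu$. Write $n\mu$ for the expected counting measure of these states, so that the expected cost is $\mu(n)$. It will be shown that $n$ is feasible for $\mathcal N(20\boldsymbol\omega)$.

Fix $h$ and drop the index. Let $0\le\varphi\le\mathbf 1_F$ satisfy $\mu(n\varphi^2)\le1$, and put $d=\mu_F(\varphi)$. Define

$$s(x,y)=\frac{\varphi(x)+\varphi(y)}2,\qquad\bar s=\frac{\varphi+Q\varphi}2,$$

$$\mu'=\frac{1+\bar s}{1+pd}\,\mu,\qquad Q'(x,dy)=\frac{1+s(x,y)}{1+\bar s(x)}\,Q(x,dy).$$

Then $Q'$ is $\mu'$-reversible, with $M'=(1+s)M/(1+pd)$. The densities $d\mu'/d\mu$ and $dM'/dM$ both lie between $1/(1+pd)$ and $2/(1+pd)$. Since $\mu(A)\operatorname{Var}_{\mu_A}(\chi)=\min_a\int_A(\chi-a)^2d\mu$, the new problem satisfies A$(m+1,\gamma/2)$. As $p\le1/4$, its failure probability satisfies

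$$\frac{p'}p\ge\frac{1+d/2}{1+d/4}\ge1+\frac d5.$$

If a probability law $\nu$ is reweighted in proportion to $1+a$, with $0\le a\le1$, Taylor's formula gives $\mathrm{KL}(\nu\|\nu')\le\frac12\operatorname{Var}_\nu(a)$. Here

$$\operatorname{Var}_\mu(\bar s)\le\mu(\varphi^2),\qquad\operatorname{Var}_{Q(x,\cdot)}\big(s(x,\cdot)\big)\le Q(\varphi^2)(x).$$

Each call therefore contributes at most half the expected value of $\varphi^2$ at the generated state. By the chain rule, the divergence between the two laws of the first $k$ calls is at most $\frac12\mu(n\varphi^2)\le\frac12$, for every $k$. This is the standard sequential change of measure (see Kaufmann et al. 2016).

If the intervals $p(1\pm\omega)$ and $p'(1\pm\omega)$ were disjoint, the event that the output lies in the first would have probability at least $3/4$ on one problem and at most $1/4$ on the other. Data processing, followed by $k\to\infty$, would require a divergence of at least $\frac12\ln3>\frac12$. The intervals thus intersect, so $p'/p\le1+4\omega$ and $d\le20\omega$.

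Put $\epsilon=20\omega$. By rescaling, every $0\le\varphi\le\mathbf 1_F$ satisfies

$$\mu_F(\varphi)\le\epsilon\max\big\{1,\sqrt{\mu(n\varphi^2)}\big\}.$$

Take $\varphi=\mathbf 1_F/(1+\epsilon pn)$ and again put $d=\mu_F(\varphi)$. Then $\mu(n\varphi^2)\le d/\epsilon$, so $d\le\epsilon\max\{1,\sqrt{d/\epsilon}\}$. This forces $d\le\epsilon$, which is the constraint of Eq. (5) with tolerance $20\omega$. ∎
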